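\documentclass{amsart}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemm}{Lemma}[section]
\newtheorem{coro}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newtheorem*{notation}{Notation}
\numberwithin{equation}{section}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ent}{Ent}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Id}{\mathcal{I}}

\begin{document}

\title{The Optimal Number of Uses for Learning an Unknown Quantum Measurement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Cheng, Hsieh and Yeh showed that a two-outcome measurement on $\CC^d$ can be learned from $O(d)$ training states, although it has $d^2$ parameters. Their guarantee covers test states drawn from the training distribution. In this work we determine how many uses of the device are needed to predict its response to an \emph{arbitrary} state that is not known during the experiment.

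Our main result is that, at constant accuracy, the answer is $\Theta(d^{4/3})$ with entangled probes and a quantum memory, and $\Theta(d^2)$ if no quantum information is kept between uses. More generally, suppose that $M$ test states are to be predicted within $\epsilon$, and that the memory lasts for $t$ uses. Then the optimal number of uses is
$\Theta(N/\sqrt t+N^{2/3}+N/d)$, where $N=d^2\min\{d,\log 2M\}/\epsilon^2$.
The lower bound holds for all adaptive protocols. It rests on a dimension-free inequality: for any sequential protocol with $n$ uses of a noisy measurement, the Fisher information matrix has trace $O(n^{3/2})$. We also settle the original distribution-free problem with single outcomes. Root-mean-square error $\epsilon$ costs $\Theta(\min\{d/\epsilon^4,d^2/\epsilon^2\})$ uses without a quantum memory, and $\Theta(d/\epsilon^2)$ uses with one.
\end{abstract}

\maketitle

\section{Introduction}\label{intro}

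\emph{Statistical learning theory} separates predicting the behaviour of an unknown object from identifying it. A hypothesis may be far from the target as a list of parameters and still answer almost every question correctly. The \emph{sample complexity} of prediction can therefore be much smaller than the number of parameters.

In \emph{quantum information processing} this distinction is valuable, because the number of parameters grows exponentially with the size of the system. Aaronson \cite{Aar07} proved that a state on $\CC^d$ can be learned from $O(\log d)$ random training measurements. Cheng, Hsieh and Yeh \cite{CHY} posed the dual problem, in which the unknown object is a measurement. They showed that $O(d)$ random training states suffice, and proposed this as a quadratically cheaper substitute for measurement tomography. Both results are in the Probably Approximately Correct (PAC) model, so the training and test data must have the same distribution. A detector, however, is normally calibrated before anyone knows which states will be sent into it.

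For states, that restriction was removed by the \emph{classical shadows} of Huang, Kueng and Preskill \cite{HKP}. Grier, Pashayan and Schaeffer \cite{GPS} showed that joint measurements on many copies improve the shadows of pure states. For mixed states, Pelecanos, Spilecki and Wright \cite{PSW} obtained a sample complexity that grows as the $2/3$ power of the squared Hilbert--Schmidt norm of the observable; see also Ref.~\cite{PSTW}. Svetlichnyy \cite{Sve} recently proved a lower bound that matches this for a single observable.

For devices, less is known. Shadows of channels were introduced in Refs.~\cite{KTCT,LLC}, and He \emph{et al.}~\cite{HLSZY} gave optimal protocols for unitary channels. Zambrano, Ramos-Calderer and Kueng \cite{ZRK} analysed random probing of a measurement. Their estimator predicts one test state with $O(d^2/\epsilon^2)$ uses and all states with $O(d^3/\epsilon^2)$ uses, and the latter is optimal for non-adaptive unentangled probes. With entanglement, Mele and Bittel \cite{MB} perform tomography of a two-outcome measurement with $O(d^2/\epsilon^2)$ uses.

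Lower bounds for states do not carry over to devices. The learner chooses what to feed into a device, and each probe can be computed coherently from everything obtained so far. For instance, the response to one known state can be estimated with $O(1/\epsilon^2)$ uses, whereas the natural estimator on the Choi state takes order $d/\epsilon^2$ copies. In this work we obtain matching bounds that allow for all such strategies.

\subsection{Contributions of this work}
We count uses of the device, each of which returns one bit. A protocol is \emph{$t$-coherent} if it proceeds in rounds of at most $t$ uses and passes only classical data between rounds. Thus $t=1$ permits classical adaptivity and an ancilla for each use, and $t=\infty$ permits everything. We answer two questions.

\medskip
\textbf{How many uses are needed to predict a measurement on arbitrary states?}
Suppose that a classical hypothesis must be $\epsilon$-accurate on any $M$ test states, about which the learner is told nothing. We prove (Theorem~\ref{theo:main}) that the optimal number of uses is, up to absolute constants,
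\[
\frac{N}{\sqrt t}+N^{2/3}+\frac Nd,
\qquad\text{where } N=\frac{d^2\min\{d,\log 2M\}}{\epsilon^2}.
\]
For constant $\epsilon$ and $M$, this is $d^2$ when $t=1$ and $d^{4/3}$ when $t=\infty$. Hence the quadratic saving of Ref.~\cite{CHY} is lost completely if the test distribution is unknown and there is no quantum memory. A memory recovers part of the saving, and no protocol recovers all of it. The optimal protocol performs tomography of the device on a random subspace of dimension about $d^{2/3}$.

\medskip
\textbf{How many uses are needed to PAC learn a measurement?}
With single outcomes, the bounds of Ref.~\cite{CHY} control the excess square loss. For a root-mean-square error $\epsilon$ in the predicted probability, they give $O(d/\epsilon^4)$ uses. We show (Theorem~\ref{theo:pac}) that for $\epsilon\geq d^{-1/2}$ this is optimal among all $1$-coherent protocols, even those that choose their own probes. For unrestricted protocols the optimum is $\Theta(d/\epsilon^2)$.

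\medskip
The results also bear on two neighbouring fields.

\medskip
\textbf{Quantum Estimation Theory.}
The Gill--Massar inequality \cite{GM} limits the total Fisher information of separate measurements on copies of a state. Chen, Li and Liu \cite{CLL} found that joint measurements on $t$ copies gain a factor $\sqrt t$ in tomography. Keskin \emph{et al.}~\cite{KLMR} and Nayak and Zhou \cite{NZ} proved corresponding $t^{3/2}$ bounds on the Fisher information. These results concern independent copies of a state. Our main technical result (Theorem~\ref{theo:fisher}) establishes the $3/2$ law, with no logarithmic loss, for coherently adaptive uses of a measurement.

\medskip
\textbf{Quantum Measurement and Process Tomography.}
Taking $M=\infty$ gives the cost of two-outcome measurement tomography for every $t$. In particular, the $d^3/\epsilon^2$ lower bound of Ref.~\cite{ZRK} survives classical adaptivity and ancillas. Our lower bound also determines the cost of classical shadows for the transition probabilities of a general channel (Corollary~\ref{coro:channel}).

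\medskip
Section~\ref{background} recalls the information measures we use, and Section~\ref{framework} defines the learning problems. Section~\ref{info} bounds the information that $n$ uses can yield. Section~\ref{LQM} proves the main results, using two algorithms that are constructed in Section~\ref{algorithms}. Section~\ref{conclusion} concludes.

\begin{notation}
The identity operator is $\Id$, and $\|\cdot\|_p$ is the Schatten $p$-norm. An \emph{effect} is an operator $0\preceq\Pi\preceq\Id$. Logarithms are natural, and inverses of positive operators are taken on their supports. The letters $C,c$ denote positive absolute constants that may differ at each occurrence. We write $A\lesssim B$ for $A\leq CB$, and $A\simeq B$ if also $B\lesssim A$. The circular complex Gaussian law with mean $z$ and covariance $\Sigma$ is $\mathcal N(z,\Sigma)$.
\end{notation}

\section{Background of Information Measures}\label{background}

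\subsection{Relative Entropy and Fisher Information}
Let $\tr$ be a positive multiple of the matrix trace. For positive semi-definite $f,g$, put $D(f\|g)=\tr f(\log f-\log g)$. This function is jointly convex and does not increase under a pinching. If $\tr f=\tr g=1$ and the support of $f$ lies in that of $g$, then
\begin{equation}\label{eq:pinsker}
\tfrac12\big(\tr|f-g|\big)^2\leq D(f\|g)\leq\log\tr(fg^{-1}f).
\end{equation}
These are Pinsker's inequality and the comparison with the Petz--R\'enyi divergence of order two; see e.g.~\cite{Tom,Wat}.

We use two standard properties of classical Fisher information. It does not increase when part of the data is discarded. For data produced in stages, it is the sum of the expected conditional Fisher informations of the stages.

\subsection{Concentration on the Unitary Group}
Give $\mathrm U(b)^q$ the Haar measure and the distance $(\sum_j\|U_j-U_j'\|_2^2)^{1/2}$. Write $\Ent(g)=\E g\log g-\E g\log\E g$.

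\begin{theo}[Meckes and Meckes \cite{MM}]\label{theo:lsi}
Every smooth $g>0$ on $\mathrm U(b)^q$ satisfies $\Ent(g)\leq(C/b)\,\E[|\nabla g|^2/g]$. Consequently, an $\ell$-Lipschitz function $G$ with mean zero satisfies $\E e^{\theta G}\leq e^{C\theta^2\ell^2/b}$ for all real $\theta$.
\end{theo}

\begin{lemm}\label{lemm:transport}
Let $U$ be Haar distributed on $\mathrm U(b)^q$, and let $a$ be a random variable with mutual information $I(U:a)$. Suppose that for every fixed $a$ the function $G_a$ is $\ell$-Lipschitz and has Haar mean zero. Then, under the joint law,
\[
\E\,G_a(U)\lesssim \ell\sqrt{I(U:a)/b}.
\]
\end{lemm}
\begin{proof}
The Donsker--Varadhan formula and Theorem~\ref{theo:lsi} give $\theta\,\E G_a(U)\leq I(U:a)+C\theta^2\ell^2/b$. Optimise over $\theta>0$.
\end{proof}

\section{The Framework for Learning Quantum Measurements from Single Outcomes}\label{framework}

\subsection{Protocols and Learning Problems}
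The target is an effect $\Pi$ on $\CC^d$, and we put $B=2\Pi-\Id$. One use of the device consumes a $d$-dimensional probe and returns $y\in\{+1,-1\}$ according to the effects $(\Id+yB)/2$.

A \emph{protocol with $n$ uses} holds a quantum memory. Before each use it applies an arbitrary instrument that produces a probe, possibly entangled with the memory. At the end it measures the memory. Every operation may depend on all earlier classical data. The \emph{record} $a$ consists of all the classical data, including the outcomes $y=(y_1,\ldots,y_n)$. A protocol that stops early is padded with dummy probes. The protocol is \emph{$t$-coherent} if it consists of rounds of at most $t$ uses, with only classical data passing between rounds.

The record determines a \emph{hypothesis} $f_a$, which is a real function on the state space, jointly measurable in $a$ and the state. Our algorithms return linear functionals, but the lower bounds allow any hypothesis.

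\begin{defn}[Arbitrary Test States]
Let $m_t(d,\epsilon,M)$ be the least number of uses of a $t$-coherent protocol such that, for every effect $\Pi$ and all states $\rho_1,\ldots,\rho_M$,
\[
\Pr\Big\{\max_{j}|f_a(\rho_j)-\Tr(\Pi\rho_j)|\leq\epsilon\Big\}\geq\frac23 .
\]
Neither the protocol nor $f_a$ depends on the list of states. For $M=\infty$ the maximum runs over all states.
\end{defn}

\begin{defn}[PAC Learning]
Suppose that the learner may draw, free of charge, classical descriptions of states from an unknown distribution $\mu$. Let $m_t^{\rm PAC}(d,\epsilon)$ be the least number of uses of a $t$-coherent protocol such that, for all $\Pi$ and $\mu$,
\[
\E_a\,\E_{\rho\sim\mu}\big(f_a(\rho)-\Tr(\Pi\rho)\big)^2\leq\epsilon^2 .
\]
\end{defn}

\subsection{The Likelihood of a Record}
The following description is a form of the tester formalism \cite{CDP}. Let $P_B$ be the law of the record, with expectation $\E_B$. Run the protocol against an \emph{idle device}, which stores each probe untouched and answers with a fair coin. The record then has law $P_0$. Let $v_a$ be the state of the $n$ stored probes conditioned on the record. Write $v_{a,i}$ for its marginal on probe $i$, and $v_{a,\leq i}$ for its marginal on the first $i$ probes.

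\begin{prop}\label{prop:tester}
For every protocol the following hold.
\begin{itemize}
\item[(i)] The likelihood ratio is
$\displaystyle\Lambda_a(B):=\frac{dP_B}{dP_0}(a)=\Tr\Big[v_a\bigotimes_{i=1}^n(\Id+y_iB)\Big]$.
\item[(ii)] Under $P_0$ the string $y$ is uniform, and $\E_0[v_{a,\leq i}\,|\,y]$ depends only on $y_{<i}=(y_1,\ldots,y_{i-1})$.
\end{itemize}
\end{prop}
\begin{proof}
On the branch with outcome $y_i$, the true device multiplies the probe by $(\Id+y_iB)/2$ and traces it out. The idle device multiplies by $1/2$. No later operation acts on that probe, so the remaining factor and the trace can be postponed to the end. This gives (i).

For (ii), toss all the coins in advance. The first $i$ probes are handed over before the protocol sees $y_i,\ldots,y_n$. Everything afterwards, averaged over its outcomes, is a trace-preserving operation on other systems.
\end{proof}

\section{The Information Obtained from a Quantum Measurement}\label{info}

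\subsection{The Fisher Information}
For $\|B\|_\infty<1$, the trace of the Fisher information matrix is
\[
\mathcal J(B)=\E_B\|\nabla\log\Lambda_a(B)\|_2^2 ,
\]
where the gradient refers to the Hilbert--Schmidt inner product on Hermitian matrices.

\begin{theo}[Fisher Information of Sequential Protocols]\label{theo:fisher}
In every dimension, every protocol with $n$ uses satisfies
\[
\mathcal J(B)\leq72\,n^{3/2}\qquad\text{whenever }\|B\|_\infty\leq1/2 .
\]
If the protocol is $t$-coherent, then $\mathcal J(B)\lesssim n\sqrt{\min\{t,n\}}$ for the same $B$.
\end{theo}

We outline the proof first. By Proposition~\ref{prop:tester}, the gradient at $B=0$ is
\[
S=\sum_{i=1}^n y_i\,v_{a,i}.
\]
This resembles the matrix Rademacher series of Ref.~\cite{CHY}. If each $v_{a,i}$ were fixed before $y_i$, we would have $\E_0\|S\|_2^2\leq n$. A learner with a memory can steer the stored probes after seeing all the signs, so the usual martingale inequalities do not apply.

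Instead we let the learner name a state $\tau_a$ aligned with $S$, and bound its correlation with the signs by an entropy chain rule, in the spirit of the bound for quantum random access codes \cite{ANTV}. Applied directly, this loses a factor depending on $\log d$. But the correlation is measured by swap operators, so we may restrict all states to the algebra spanned by permutations. On that algebra the entropy cost of $\tau_a$ does not depend on $d$.

\medskip
Let $\mathfrak A$ be the group algebra of the permutations of $\{0,1,\ldots,n\}$, regarded as a matrix algebra through the left regular representation. Its normalised trace $\tr$ is $1$ on the identity and $0$ on every other permutation. Elements of $\mathfrak A$ also act on $(\CC^d)^{\otimes(n+1)}$ by permuting the factors, and $\Tr$ denotes the trace on that space. To a state $\omega$ on it we associate
\[
\widehat\omega=\sum_\pi\Tr(\omega\pi^{-1})\,\pi\in\mathfrak A,
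\qquad\text{so that}\quad \tr(\widehat\omega x)=\Tr(\omega x)\quad\text{for all }x\in\mathfrak A .
\]
The last identity shows that $\widehat\omega\succeq0$ and $\tr\widehat\omega=1$.

For a set $J$ of indices, let $\mathsf R_J$ delete every permutation that moves a point outside $J$. This is the pinching onto the right cosets of the subgroup of permutations of $J$. The element $\mathsf R_J\widehat\omega$ depends only on the marginal $\omega_J$, and we denote it by $\widehat{\omega_J}$.

\begin{lemm}[Entropy Cost of One More System]\label{lemm:cost}
Let $\tau$ be a state of system $0$, and let $v$ be a state of systems $1,\ldots,n$. Then
\[
D\big(\widehat{\tau\otimes v}\,\big\|\,\widehat v\,\big)\leq\log\big(1+n\|\tau\|_\infty^2\big).
\]
\end{lemm}
\begin{proof}
Put $f=\widehat{\tau\otimes v}$ and $g=\widehat v$. Let $\mathfrak B\subset\mathfrak A$ be spanned by the permutations fixing $0$. The kernel projection $p$ of $g$ lies in $\mathfrak B$, so $\tr(fp)=\tr(gp)=0$. Hence the support of $f$ lies in that of $g$.

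Decomposing into cosets gives
\[
f=g+\sum_{i=1}^n(0\,i)\,h_i,\qquad h_i\in\mathfrak B,
\]
where $(0\,i)$ is a transposition. Let $\tau_i$ denote $\tau$ acting on system $i$. For $x\in\mathfrak B$,
\begin{equation}\label{eq:hi}
\tr(h_ix)=\tr\big(fx(0\,i)\big)=\Tr\big((\tau\otimes v)\,x\,(0\,i)\big)=\Tr(v\,x\,\tau_i).
\end{equation}
Neither $(0\,i)$ nor $(0\,j)(0\,i)$ with $j\neq i$ fixes $0$. Therefore all cross terms in $\tr(fg^{-1}f^\dagger)$ vanish, and
\[
\tr(fg^{-1}f)=1+\sum_{i=1}^n s_i,\qquad s_i:=\tr(h_ig^{-1}h_i^\dagger).
\]
Choose $x=g^{-1}h_i^\dagger$ in Eq.~\eqref{eq:hi}. Then $\Tr(vxx^\dagger)=\tr(gxx^\dagger)=s_i$, and the Cauchy--Schwarz inequality gives
\[
s_i=\Tr(vx\tau_i)\leq\sqrt{s_i}\,\sqrt{\Tr(v\tau_i^2)}\leq\sqrt{s_i}\,\|\tau\|_\infty .
\]
Thus $s_i\leq\|\tau\|_\infty^2$, and the claim follows from Eq.~\eqref{eq:pinsker}.
\end{proof}

\begin{prop}[Eigenvalues of a Steered Rademacher Series]\label{prop:tail}
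Let $\lambda_k$ be the $k$-th largest eigenvalue of $S$, or of $-S$. For every protocol, every $1\leq k\leq d$ and every $s>0$,
\[
P_0\{\lambda_k\geq s\}\leq\Big(1+\frac n{k^2}\Big)e^{-s^2/2n}.
\]
\end{prop}
\begin{proof}
Let $\Omega=\{\lambda_k\geq s\}$. We may assume $P_0(\Omega)>0$, and we put $w=\mathbf 1_\Omega/P_0(\Omega)$. Let $\tau_a$ be the maximally mixed state on eigenvectors belonging to $\lambda_1,\ldots,\lambda_k$. Then $\|\tau_a\|_\infty=1/k$, and
\begin{equation}\label{eq:zi}
s\leq\big|\E_0[w\Tr(\tau_aS)]\big|=\Big|\sum_{i=1}^n z_i\Big|,
\qquad z_i:=\E_0\big[w\,y_i\Tr(\tau_av_{a,i})\big].
\end{equation}
Write $\mathsf R_i=\mathsf R_{\{0,\ldots,i\}}$, and define positive random elements of $\mathfrak A$ by
\[
F_i=\E_0\big[w\,\mathsf R_i\,\widehat{\tau_a\otimes v_a}\,\big|\,y_{\leq i}\big],\qquad
G_i=\E_0\big[\mathsf R_i\,\widehat{v_a}\,\big|\,y_{\leq i}\big],\qquad
F_i^-=\E_0[F_i\,|\,y_{<i}].
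\]
Put $\Delta_i=\E_0D(F_i\|G_i)$. Since $F_0$ and $G_0$ are the identity, $\Delta_0=0$. Joint convexity, monotonicity and Lemma~\ref{lemm:cost} give, for every $i$,
\begin{equation}\label{eq:budget}
\Delta_i\leq\E_0[w\log w]+\E_0\big[w\,D(\widehat{\tau_a\otimes v_a}\|\widehat{v_a})\big]
\leq\log\frac{1+n/k^2}{P_0(\Omega)} .
\end{equation}

By Proposition~\ref{prop:tester}(ii), $G_i$ is a function of $y_{<i}$. So is $F_i^-$, and hence
\[
\Delta_i=\E_0D(F_i\|F_i^-)+\E_0D(F_i^-\|G_i).
\]
The pinching $\mathsf R_{i-1}$ sends $F_i^-$ to $F_{i-1}$ and $G_i$ to $G_{i-1}$. The last term is therefore at least $\Delta_{i-1}$.

The first term is the relative entropy of two normalised block-diagonal states, with blocks indexed by $y_{\leq i}$. Test them with the observable $y_i\,(0\,i)$, which has norm one. Its means are
\[
\E_0\big[y_i\tr(F_i\,(0\,i))\big]=z_i\qquad\text{and}\qquad\E_0\big[y_i\tr(F_i^-(0\,i))\big]=0 .
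\]
Pinsker's inequality now yields $\Delta_i-\Delta_{i-1}\geq z_i^2/2$. By Eq.~\eqref{eq:zi}, $s^2\leq n\sum_iz_i^2\leq2n\Delta_n$. Together with Eq.~\eqref{eq:budget}, this proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:fisher}]
(i) \emph{The point $B=0$.} Integrating the tail bound gives
$\E_0(\lambda_k)_+^2\leq2n(1+\log(1+n/k^2))$.
Also $(\lambda_k)_+\leq n/k$, because $\|S\|_1\leq n$. We use the first bound for $k\leq\sqrt n$ and the second for $k>\sqrt n$:
\[
\sum_k\E_0(\lambda_k)_+^2\leq2n^{3/2}\Big(1+\int_0^1\log(1+x^{-2})\,dx\Big)+2n^{3/2}\leq9n^{3/2}.
\]
Here the integral equals $\log2+\pi/2$. Adding the contributions of $S$ and $-S$ gives $\mathcal J(0)\leq18n^{3/2}$.

(ii) \emph{General $B$.} Fix $B$ with $\|B\|_\infty\leq1/2$. We build a second protocol, for a device with parameter $X$. It runs the given protocol and tosses a fair coin at each use. On heads it sends the probe to the device. On tails it performs the known measurement $(\Id\pm2B)/2$ itself. The simulated record has law $P_{B+X/2}$. Apply (i) to the second protocol at $X=0$, and discard everything except the simulated record. This gives $\mathcal J(B)/4\leq18n^{3/2}$.

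(iii) \emph{Limited coherence.} Let $t\leq n$. Merge consecutive rounds into segments, closing a segment at the end of the first round in which it reaches $t$ uses. There are at most $n/t+1$ segments. Conditioned on the earlier record, each is a protocol with at most $2t$ uses. The chain rule gives $\mathcal J(B)\leq72(n/t+1)(2t)^{3/2}\lesssim n\sqrt t$.
\end{proof}

\subsection{The Mutual Information}
All our lower bounds use one family of targets. Let $b$ be even, $qb\leq d$ and $0<\alpha\leq1/2$. Let $Z$ be a diagonal $b\times b$ matrix with equally many entries $+1$ and $-1$. For a Haar random $U\in\mathrm U(b)^q$, put
\begin{equation}\label{eq:prior}
O=\bigoplus_{j=1}^qU_jZU_j^\dagger,\qquad B=\alpha O\oplus0 .
\end{equation}
The map $U\mapsto O$ is $2$-Lipschitz, and $O$ has the same law as $-O$.

\begin{coro}\label{coro:mi}
For the target \eqref{eq:prior}, the record of a $t$-coherent protocol with $n$ uses satisfies
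\[
I(U:a)\lesssim\frac{\alpha^2n}{b}\min\{b,\sqrt t,\sqrt n\}.
\]
\end{coro}
\begin{proof}
We have $I(U:a)=\E_0\Ent_U(\Lambda_a(B))$. Theorem~\ref{theo:lsi} bounds this by $(C\alpha^2/b)\,\E_U\mathcal J(B)$. Theorem~\ref{theo:fisher} then gives the bounds with $\sqrt t$ and $\sqrt n$.

For the remaining bound, use $(\Tr vX)^2\leq\Tr vX^2$ and $0\preceq(\Id+y_iB)^2\preceq(1+\alpha^2)\Id+2y_iB$:
\[
\E_0\Lambda_a(B)^2\leq\E_0\Tr\Big[v_a\bigotimes_{i=1}^n\big((1+\alpha^2)\Id+2y_iB\big)\Big]=(1+\alpha^2)^n .
\]
The equality follows from Proposition~\ref{prop:tester}(ii) by averaging over $y_n,y_{n-1},\ldots,y_1$ in turn. Hence $I(U:a)\leq\E_UD(P_B\|P_0)\leq n\log(1+\alpha^2)\leq n\alpha^2$.
\end{proof}

\section{Learning Quantum Measurements}\label{LQM}

\subsection{The Sample Complexity for Arbitrary Test States}

\begin{theo}[Learning a Measurement for Arbitrary Test States]\label{theo:main}
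Let $d\geq2$, $0<\epsilon\leq1/32$ and $t,M\in\{1,2,\ldots,\infty\}$. Put $L=\min\{d,\log2M\}$ and $N=d^2L/\epsilon^2$. Then
\[
m_t(d,\epsilon,M)\simeq\frac N{\sqrt t}+N^{2/3}+\frac Nd .
\]
\end{theo}
\begin{proof}
The upper bound comes from the algorithm of Section~\ref{sec:subspace}. For the lower bound we use test states that lean slightly towards one eigenspace of the target. A correct hypothesis tells the two directions of leaning apart. After smoothing the hypothesis, we show that this requires a large mutual information.

\medskip
(i) \emph{Upper bound.} Apply Proposition~\ref{prop:alg} with
\[
r=\big\lfloor\min\{d,\sqrt t,N^{1/3}\}\big\rfloor,\qquad K=\lceil CN/r^3\rceil .
\]
If $\log2M\leq d$, take a union bound over the test states. Otherwise take a union bound, at accuracy $\epsilon/2$, over a $1/4$-net of at most $9^{2d}$ unit vectors. This gives $\|\widehat\Pi-\Pi\|_\infty\leq\epsilon$. The number of uses is $K(r^2+r)\lesssim N/r+r^2$, as required.

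\medskip
(ii) \emph{Reductions for the lower bound.} Distinguishing the coins $\Pi=(1/2\pm2\epsilon)\Id$ takes $\Omega(1/\epsilon^2)$ uses. This proves the lower bound when $d$ is below any fixed constant, so we assume that $d$ is large. Put $b=2\lfloor d/2\rfloor$.

Repeating a protocol a constant number of times and taking the median of the hypotheses preserves $t$-coherence. At a constant factor in $n$, we may therefore assume that every list of $2\max\{M,256\}$ states is predicted with probability at least $0.99$. Let $C_0$ be a large constant. Choose an integer $M'$ with
\[
256\leq M'\leq\max\{M,256\},\qquad\log M'\leq\frac b{16C_0^2},\qquad\log M'\simeq L,
\]
and set
\[
\eta=\max\Big\{8\epsilon,\ C_0\sqrt{(\log M')/b}\Big\}\leq\frac14,\qquad\alpha=\frac{4\epsilon}\eta\leq\frac12 .
\]
We use the target \eqref{eq:prior} with $q=1$. All test vectors will lie in $\CC^b$.

\medskip
(iii) \emph{A hypothesis is a classifier.} If $x\sim\mathcal N(0,\Id+\eta O)$, then
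\[
\frac{x^\dagger Ox}{|x|^2}=\frac{(1+\eta)\Gamma-(1-\eta)\Gamma'}{(1+\eta)\Gamma+(1-\eta)\Gamma'},
\]
where $\Gamma,\Gamma'$ are independent sums of $b/2$ standard exponential variables. Except with probability $4e^{-c\eta^2b}$, both are within a factor $1\pm\eta/4$ of $b/2$, and then the ratio exceeds $\eta/2$. In that case the state $\rho_x=xx^\dagger/|x|^2$ satisfies
\[
\Tr(\Pi\rho_x)>\frac12+\frac{\alpha\eta}4=\frac12+\epsilon.
\]
Symmetrically, $x\sim\mathcal N(0,\Id-\eta O)$ gives $\Tr(\Pi\rho_x)<1/2-\epsilon$ with the same probability.

Let $A_a=\{x\neq0:f_a(\rho_x)>1/2\}$. Given $(O,a)$, define the two error probabilities
\[
\beta_+=\mathcal N(0,\Id+\eta O)(A_a^{\,c}),\qquad\beta_-=\mathcal N(0,\Id-\eta O)(A_a).
\]
Given $O$, draw $M'$ vectors from each of the two laws, independently of each other and of $a$. All are classified correctly with probability at least $0.99-8M'e^{-c\eta^2b}$, which is at least $0.98$ when $C_0$ is large. Hence $\E e^{-M'(\beta_++\beta_-)}\geq0.98$, and so
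\begin{equation}\label{eq:good}
\Pr\{\beta_++\beta_-\leq1/M'\}\geq0.96 .
\end{equation}

\medskip
(iv) \emph{Smoothing.} We turn the classifier into a Lipschitz function, using the idea of randomised smoothing \cite{CRK}. Put $R=\frac14\sqrt{\log M'}$ and
\[
p_a(z)=\mathcal N(z,\Id/2)(A_a),\qquad
h_a(z)=\min\big\{R,\ \operatorname{dist}(z,\{p_a\geq1/2\})\big\},
\]
where the distance to the empty set is infinite. The function $h_a$ is $1$-Lipschitz. If $p_a(z')\geq1/2$ and $p_a(z)\leq M'^{-1/2}$, then data processing gives
\[
2|z-z'|^2=D\big(\mathcal N(z',\Id/2)\,\|\,\mathcal N(z,\Id/2)\big)\geq\tfrac14\log M'-\log2\geq2R^2 .
\]
Thus $h_a(z)=R$ whenever $p_a(z)\leq M'^{-1/2}$. Define
\[
H_a(\Sigma)=\E_{z\sim\mathcal N(0,\Sigma)}h_a(z),\qquad
G_a(U)=H_a(\Id/2-\eta O)-H_a(\Id/2+\eta O).
\]
Under $\mathcal N(0,\Id/2+\eta O)$ the mean of $1-p_a$ is $\beta_+$. Under $\mathcal N(0,\Id/2-\eta O)$ the mean of $p_a$ is $\beta_-$. On the event in Eq.~\eqref{eq:good}, Markov's inequality therefore gives
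\[
G_a(U)\geq R\big(1-M'^{-1/2}\big)-2R/M'\geq0.9R .
\]
Since $G_a\geq-R$ always, we conclude that $\E G_a(U)\geq R/2$.

\medskip
(v) \emph{The information required.} Fix $a$. The function $G_a$ is odd in $O$, so its Haar mean is zero. For $\Id/4\preceq\Sigma\preceq3\Id/4$, differentiating the Gaussian density in a Hermitian direction $X$ gives
\[
\partial_XH_a(\Sigma)=\operatorname{Cov}\big(h_a(z),\ z^\dagger\Sigma^{-1}X\Sigma^{-1}z\big).
\]
The first variable has variance at most $1$, by the Gaussian Poincar\'e inequality. The second has variance $\|\Sigma^{-1/2}X\Sigma^{-1/2}\|_2^2\leq16\|X\|_2^2$. So $H_a$ is $4$-Lipschitz on this convex set, and $G_a$ is $16\eta$-Lipschitz in $U$. Lemma~\ref{lemm:transport} and step (iv) yield
\[
I(U:a)\gtrsim\frac{bR^2}{\eta^2}\simeq\frac{dL}{\eta^2}.
\]
Compare this with Corollary~\ref{coro:mi}, and recall that $\alpha\eta=4\epsilon$. We obtain
\[
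n\min\{d,\sqrt t,\sqrt n\}\gtrsim\frac{d^2L}{\epsilon^2}=N .
\]
Hence $n\gtrsim N/d$, $n\gtrsim N/\sqrt t$ and $n\gtrsim N^{2/3}$, which completes the proof.
\end{proof}

\begin{remark}
The exponent $3/2$ in Theorem~\ref{theo:fisher} is optimal. With a smaller exponent, step (v) would contradict step (i).
\end{remark}

\subsection{The Sample Complexity for PAC Learning}

\begin{theo}[PAC Learning a Measurement]\label{theo:pac}
For $d\geq2$ and $0<\epsilon\leq1/32$,
\[
m_1^{\rm PAC}(d,\epsilon)\simeq\min\Big\{\frac d{\epsilon^4},\frac{d^2}{\epsilon^2}\Big\}
\qquad\text{and}\qquad
m_\infty^{\rm PAC}(d,\epsilon)\simeq\frac d{\epsilon^2}.
\]
The lower bounds hold even when $\mu$ is known.
\end{theo}
\begin{proof}
(i) \emph{Upper bounds.} Probe the device once with each of $n$ states drawn from $\mu$, and fit an effect to the $0/1$ outcomes by least squares. The excess square loss equals the mean square error. By symmetrisation, contraction and the Rademacher bound of \cite[Theorem~4.2]{CHY}, its expectation is $O(\sqrt{d/n})$. This gives $O(d/\epsilon^4)$ uses. Proposition~\ref{prop:alg} with $r=1$ gives $O(d^2/\epsilon^2)$ uses. Both protocols are $1$-coherent. The bound for $t=\infty$ is Proposition~\ref{prop:pgm}.

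(ii) \emph{Lower bounds.} Let $b$ be the largest even integer with $b\leq d$ and $b+1\leq1/(64\epsilon^2)$. Then $b\simeq\min\{d,\epsilon^{-2}\}$. Take the target \eqref{eq:prior} with $q=\lfloor d/b\rfloor$ and $\alpha=4\epsilon\sqrt{b+1}\leq1/2$. Let $\mu$ choose one of the $q$ blocks uniformly, and then a uniformly random pure state in that block.

Write $g_O(\rho)=\Tr(\Pi\rho)$ for the target function. A traceless Hermitian $X$ on $\CC^b$ satisfies $\E(\psi^\dagger X\psi)^2=\|X\|_2^2/(b(b+1))$ for a uniform unit vector $\psi$. Therefore
\[
\|g_O-g_{O'}\|_{L_2(\mu)}^2=\frac{4\epsilon^2}{qb}\|O-O'\|_2^2 .
\]
Let $O_a$ be a member of the family whose function is closest to $f_a$ in $L_2(\mu)$. Then $\|g_O-g_{O_a}\|\leq2\|g_O-f_a\|$, so $\E\|O-O_a\|_2^2\leq qb$. Equivalently, $\E\Tr(OO_a)\geq qb/2$.

For fixed $a$, the function $U\mapsto\Tr(OO_a)$ has Haar mean zero and is $2\sqrt{qb}$-Lipschitz. Lemma~\ref{lemm:transport} gives $I(U:a)\gtrsim qb^2\simeq db$. By Corollary~\ref{coro:mi},
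\[
n\min\{b,\sqrt t\}\gtrsim db/\epsilon^2 .
\]
The cases $t=1$ and $t=\infty$ are the two claims.
\end{proof}

\subsection{The Relationship to Classical Shadows of Quantum Channels}
Let $\Phi$ be an unknown channel from $\CC^d$ to $\CC^{d'}$. Protocols are defined as before, except that the output of each use joins the memory. The task is to produce a classical hypothesis which, for every fixed state $\rho$ and unit vector $\varphi$, predicts $\varphi^\dagger\Phi(\rho)\varphi$ within $\epsilon$ with probability at least $2/3$.

\begin{coro}\label{coro:channel}
For $d,d'\geq2$ and $0<\epsilon\leq1/32$, the optimal number of uses of a $t$-coherent protocol for this task is
\[
\Theta\Big(\frac{d^2}{\epsilon^2\sqrt t}+\Big(\frac d\epsilon\Big)^{4/3}+\frac d{\epsilon^2}\Big).
\]
\end{coro}
\begin{proof}
A two-outcome measurement is a channel that writes its outcome in two orthogonal states. The lower bound is thus Theorem~\ref{theo:main} with $M=1$.

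For the upper bound we use the unbiased estimator $\widetilde\omega$ of Refs.~\cite{PSW} and \cite[Theorem~1.9]{PSTW}. On $s$ copies of a state $\omega$, it satisfies
\[
\operatorname{Var}\Tr(X\widetilde\omega)\leq\frac{2\Tr(\omega X^2)}s+\frac{2\Tr X^2}{s^{3/2}}
\]
for every Hermitian $X$. Let $\omega$ be the Choi state of $\Phi$ and $X=d\,\rho^{T}\otimes\varphi\varphi^\dagger$. Then $\Tr(\omega X)=\varphi^\dagger\Phi(\rho)\varphi$, $\Tr(\omega X^2)\leq d$ and $\Tr X^2\leq d^2$. Averaging over batches of size $s=\min\{t,n\}$ gives variance $O(d/n+d^2/(n\sqrt s))$. Chebyshev's inequality finishes the proof.
\end{proof}

This argument also shows that the upper bound of Theorem~\ref{theo:main} for constant $M$ follows from Ref.~\cite{PSW}. Taking medians would then give the middle term $L(d/\epsilon)^{4/3}$. The algorithm below achieves the optimal $L^{2/3}(d/\epsilon)^{4/3}$. The same dependence on $L$ was conjectured for states in Ref.~\cite{Sve}. Our algorithm relies on the freedom to choose the probes, and we make no claim about states.

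\section{The Algorithms for Learning Quantum Measurements}\label{algorithms}

\subsection{Tomography on a Random Subspace}\label{sec:subspace}
We need a joint measurement whose outcome has good tails. The following is a Gaussian form of the purification-based measurement of Pelecanos, Spilecki, Tang and Wright \cite{PSTW}. In this form its moment generating function is explicit.

\begin{lemm}\label{lemm:wishart}
For integers $r\geq1$ and $m\geq0$, there is a measurement on $(\CC^r)^{\otimes m}$ whose outcome is an $r\times r$ matrix $W\succeq0$ with the following property. On input $\tau^{\otimes m}$, for every unit vector $\varphi$ and every $\theta<1$,
\[
\E e^{\theta\varphi^\dagger W\varphi}=(1-\theta)^{-r}\Big(1+\frac\theta{1-\theta}\,\varphi^\dagger\tau\varphi\Big)^m .
\]
\end{lemm}
\begin{proof}
Let $\gamma$ be the law of $W=\sum_{j=1}^rg_jg_j^\dagger$, where the $g_j\sim\mathcal N(0,\Id)$ are independent. Put $Q=\int W^{\otimes m}d\gamma$. This operator is positive definite, because $W$ is almost surely so. By Wick's formula it is a linear combination of permutations, so it commutes with every $X^{\otimes m}$. Hence $Q^{-1}W^{\otimes m}d\gamma(W)$ is a measurement.

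Weighting $\gamma$ by $e^{\theta\varphi^\dagger W\varphi}$ multiplies its mass by $(1-\theta)^{-r}$ and changes the covariance of each $g_j$ to $\Sigma=\Id+\frac\theta{1-\theta}\varphi\varphi^\dagger$. Therefore
\[
\int e^{\theta\varphi^\dagger W\varphi}\,Q^{-1}W^{\otimes m}\,d\gamma
=(1-\theta)^{-r}Q^{-1}(\Sigma^{1/2})^{\otimes m}Q\,(\Sigma^{1/2})^{\otimes m}=(1-\theta)^{-r}\Sigma^{\otimes m}.
\]
Take the trace against $\tau^{\otimes m}$.
\end{proof}

Fix $1\leq r\leq d$. For a Haar random projection $P$ of rank $r$, unitary invariance makes $\E\,P\otimes P$ a combination of the identity and the swap. Its coefficients are determined by $(\Tr P)^2=r^2$ and $\Tr P^2=r$. This gives
\begin{equation}\label{eq:twirl}
\E\,P\Pi P=\kappa\,\Pi+\kappa'\,\frac{\Tr\Pi}d\,\Id,\qquad
\kappa=\frac{r(rd-1)}{d(d^2-1)}\geq\frac{r^2}{2d^2},\qquad
\kappa'=\frac{r(d-r)}{d^2-1}\leq\frac rd .
\end{equation}
One repetition of the algorithm has four steps.
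\begin{enumerate}
\item Draw a Haar random isometry $V:\CC^r\to\CC^d$, and put $P=VV^\dagger$.
\item Use the device $r^2$ times, each time on the first half of $r^{-1/2}\sum_jV|j\rangle\otimes|j\rangle$. Keep the second half whenever the outcome is $+1$.
\item Measure the kept systems as in Lemma~\ref{lemm:wishart}. Let $W$ be the transpose of the outcome, and put $Y=V(W/r-\Id)V^\dagger$.
\item Use the device $r$ more times on $\Id/d$, and let $\widehat p$ be the frequency of $+1$. Output $(Y-\kappa'\widehat p\,\Id)/\kappa$.
\end{enumerate}
Let $\widehat\Pi$ be the average of $K$ independent outputs. The hypothesis is $\rho\mapsto\Tr(\widehat\Pi\rho)$.

\begin{prop}\label{prop:alg}
This protocol is $r^2$-coherent and makes $K(r^2+r)$ uses. For every effect $\Pi$, every state $\rho$ and $0<\epsilon\leq1$,
\[
\E\big(\Tr[(\widehat\Pi-\Pi)\rho]\big)^2\lesssim\frac{d^2}{Kr^3},\qquad
\Pr\big\{|\Tr[(\widehat\Pi-\Pi)\rho]|>\epsilon\big\}\leq2\exp\Big(-\frac{cKr^3\epsilon^2}{d^2}\Big).
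\]
\end{prop}
\begin{proof}
By Eq.~\eqref{eq:twirl}, the error of one repetition is $(\xi_1+\xi_2+\xi_3)/\kappa$, where
\[
\xi_1=\Tr[(Y-P\Pi P)\rho],\qquad
\xi_2=\Tr[(P\Pi P-\E P\Pi P)\rho],\qquad
\xi_3=\kappa'\Big(\frac{\Tr\Pi}d-\widehat p\Big).
\]
We show that each term satisfies
\begin{equation}\label{eq:mgf}
\E e^{\theta\xi_j}\leq\exp(C\theta^2r/d^2)\qquad\text{for }|\theta|\leq cr .
\end{equation}
By convexity it suffices to treat a pure state $\rho=\psi\psi^\dagger$. Put $u=|P\psi|^2$.

(i) \emph{The measurement error $\xi_1$.} Fix $V$. Each use in step (2) returns $+1$ with probability $p=\Tr(V^\dagger\Pi V)/r$, and then leaves the state $(V^\dagger\Pi V)^T/(rp)$. Put $\varphi=V^\dagger\psi/\sqrt u$, $w=\varphi^\dagger W\varphi$ and $\nu=\varphi^\dagger V^\dagger\Pi V\varphi\in[0,1]$. Averaging Lemma~\ref{lemm:wishart} over the binomial number of kept systems gives, for $|\theta|\leq1/2$,
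\[
\E[e^{\theta w}\,|\,V]=(1-\theta)^{-r}\Big(1+\frac{\theta\nu}{r(1-\theta)}\Big)^{r^2}
\leq\exp\big(\theta r(1+\nu)+3r\theta^2\big).
\]
Since $\xi_1=(u/r)(w-r-r\nu)$, for $|\theta|\leq r/4$ we obtain
\[
\E e^{\theta\xi_1}\leq\E e^{su^2},\qquad s:=3\theta^2/r\leq d/4 .
\]
The moments of $u$ are $\E u^k=\prod_{j=0}^{k-1}(r+j)/(d+j)$. Hence $x=du$ satisfies $\E e^{x/2}\leq2^r$. Splitting at $x=8r$, and using $su^2\leq x/4$, we get
\[
\E e^{su^2}\leq e^{64sr^2/d^2}+\frac s{d^2}\,\E\big[x^2e^{x/4}\mathbf 1_{x>8r}\big].
\]
The last expectation is at most $Ce^{-r}\E e^{x/2}\leq C$. So $\E e^{su^2}\leq e^{Csr^2/d^2}$, which is Eq.~\eqref{eq:mgf}.

(ii) \emph{The subspace error $\xi_2$.} The quantity $\chi=|\Pi^{1/2}P\psi|$ is a $2$-Lipschitz function of a Haar unitary, and $(\E\chi)^2\leq\E u=r/d$. By Theorem~\ref{theo:lsi}, $\zeta=\chi-\E\chi$ is sub-Gaussian with variance parameter $C/d$. Now
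\[
\xi_2=2(\E\chi)\zeta+(\zeta^2-\E\zeta^2).
\]
The first term is sub-Gaussian with variance parameter $Cr/d^2$. The second is a centred square of a sub-Gaussian variable, so its moment generating function is at most $e^{C\theta^2/d^2}$ for $|\theta|\leq cd$. The Cauchy--Schwarz inequality gives Eq.~\eqref{eq:mgf}.

(iii) \emph{The trace error $\xi_3$.} Here Eq.~\eqref{eq:mgf} follows from Hoeffding's lemma, since $\kappa'^2/r\leq r/d^2$.

By H\"older's inequality, Eq.~\eqref{eq:mgf} also holds for $\xi_1+\xi_2+\xi_3$. This sum therefore has mean zero and variance $O(r/d^2)$, which gives the first claim. Chernoff's method bounds each tail of the averaged error by
$\exp(-K\theta\kappa\epsilon+CK\theta^2r/d^2)$.
Choosing $\theta$ to be a small constant multiple of $\epsilon r$ gives the second claim.
\end{proof}

\begin{remark}
For a measurement with more outcomes, sort the second halves by outcome and apply step (3) to each group. The same uses then give the guarantee of Proposition~\ref{prop:alg} for each of the effects.
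\end{remark}

\subsection{The Pretty Good Measurement}
The second algorithm uses the fact that the pretty good measurement is within a factor two of optimal for mean square error \cite{MLW}. We combine it with the minimax theorem, as in recent work on shadow tomography \cite{JHL,GPSTW}, and include the short argument.

\begin{prop}\label{prop:pgm}
For $0<\epsilon\leq1$, we have $m_\infty^{\rm PAC}(d,\epsilon)\lesssim d/\epsilon^2$.
\end{prop}
\begin{proof}
The hypothesis will be an effect. Round the test states to a finite $\epsilon$-net in trace norm, and estimate the rounded distribution from free samples to expected total variation $\epsilon^2$. At a constant factor in $\epsilon$, we may thus assume that $\mu$ is known.

Use the device on halves of $n$ maximally entangled states. Each use leaves the other half and the outcome in the state $\omega_\Pi=\frac1d\big(\Pi^T\oplus(\Id-\Pi)^T\big)$. For a state $\rho$, let $X_\rho$ be the average of the observable $d(\rho^T\oplus0)$ over the $n$ copies. It has mean $\Tr(\Pi\rho)$ and variance at most $d/n$.

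Fix finitely many effects $\Pi_j$ and a prior $(p_j)$ on them. Put $R_j=p_j\omega_{\Pi_j}^{\otimes n}$ and $R=\sum_jR_j$. The pretty good measurement has effects $R^{-1/2}R_lR^{-1/2}$, completed arbitrarily on the kernel of $R$. Let $T$ be the block row matrix $(R_j^{1/2})_j$, and put $G=(T^\dagger T)^{1/2}=T^\dagger R^{-1/2}T$. The probability that the target is $j$ and the outcome is $l$ equals $\|G_{jl}\|_2^2$. Let $F$ be block diagonal with scalar blocks $\Tr(\Pi_j\rho)$. The mean square error at $\rho$ is then $\|[G,F]\|_2^2$.

Every Hermitian $H$ satisfies $\|[\,|H|,Y]\|_2\leq\|[H,Y]\|_2$, as one sees entrywise in an eigenbasis of $H$. Take
$H=\left(\begin{smallmatrix}0&T^\dagger\\T&0\end{smallmatrix}\right)$ and $Y=F\oplus X_\rho$. Since $|H|=G\oplus R^{1/2}$,
\[
\|[G,F]\|_2^2\leq2\|X_\rho T-TF\|_2^2
=2\sum_j\Tr\big[R_j\big(X_\rho-\Tr(\Pi_j\rho)\Id\big)^2\big]\leq\frac{2d}n .
\]
The measurement does not depend on $\rho$, so this bound also holds after averaging over $\mu$.

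The risk is bilinear in the prior and the measurement, and both range over compact convex sets. By the minimax theorem, one measurement has risk at most $2d/n$ for every $\Pi_j$. The risk is continuous in the target, uniformly over measurements. If the $\Pi_j$ form a fine enough net, the risk is therefore at most $3d/n$ for every effect.
\end{proof}

\section{Conclusions}\label{conclusion}

\begin{table}[h]\centering
\caption{The optimal number of uses, up to absolute constants. Here $L=\min\{d,\log2M\}$.}\label{table:summary}
\begin{tabular}{lcc}
\toprule
Test states & No quantum memory ($t=1$) & Unrestricted ($t=\infty$)\\
\midrule
From the training distribution & $\min\{d/\epsilon^4,\,d^2/\epsilon^2\}$ & $d/\epsilon^2$\\
One arbitrary state & $d^2/\epsilon^2$ & $(d/\epsilon)^{4/3}+d/\epsilon^2$\\
$M$ arbitrary states & $d^2L/\epsilon^2$ & $(d^2L/\epsilon^2)^{2/3}+dL/\epsilon^2$\\
All states (tomography) & $d^3/\epsilon^2$ & $d^2/\epsilon^2$\\
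\bottomrule
\end{tabular}
\end{table}

We have determined how many uses are needed to learn a two-outcome measurement, from PAC learning to full tomography. Table~\ref{table:summary} collects the results. At constant accuracy, a cost linear in $d$ requires access to the test distribution. Without it the exponent is $4/3$, and attaining this exponent requires coherence across order $d^{4/3}$ uses. For $\epsilon\leq d^{-1/2}$ the picture changes. A learner with a quantum memory then predicts an arbitrary state at the PAC cost $d/\epsilon^2$, which is a factor $d$ below what is possible without the memory.

Three questions are not settled here. We have not determined the cost of predicting the whole outcome distribution of a many-outcome measurement in total variation. Theorem~\ref{theo:pac} treats only the two extreme values of $t$. Finally, our bounds count uses of the device, and we have not studied the circuit complexity of the joint measurements.

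\end{document}
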